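\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}[1]{\mathrm{e}^{#1}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\RQ}{R_{\mathcal Q}}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Exact Trade-offs Between Data Rate and Convergence Speed for Quantized Primal-Dual Algorithms in Network Utility Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how fast the quantized primal-dual (PD) algorithm for network utility maximization can converge at given data rates. Nekouei, Alpcan, Nair and Evans bounded its mean square exponent for all optimum achieving quantizers. We strengthen their bound to a family of rank inequalities on the rates of individual nodes. These hold for almost every initial point, and show that any given speed needs at least twice the total rate that the earlier bound requires. We then construct matching schemes. For utilities that are quadratic or have distinct curvatures at the optimum, we obtain the exact rate region and the optimal exponents when the constraint matrix has no zero entry or its graph is a tree. The same holds on every connected graph if encoders may use all past broadcasts. For quadratic utilities whose linear terms are unknown to the designer, we prove a stronger converse, which is tight within a factor $4/3$ for such encoders.
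\end{abstract}

\section{Introduction}
\subsection{Motivation}
Networks share bandwidth, power and computation among many agents. In the network utility maximization (NUM) framework of Kelly \emph{et al.} \cite{KMT98}, the sharing is coordinated by prices. Agents adjust their demands in response to the prices, and network nodes (NNs) adjust the prices in response to the demands. Both quantities travel over digital channels, so the speed of this primal-dual (PD) iteration is limited by the available data rates. The purpose of this paper is to locate that limit exactly.

\subsection{Related Work}
Nekouei \emph{et al.} \cite{NANE} considered $M$ agents and $N$ linear constraints. Using entropy power, they proved that the exponent $\D$ of the mean square error satisfies
\begin{equation}\label{eq:old}
\D\ge\frac{2}{N+M}\Big(\sum_{i=1}^M\log d_i-\RQ\Big)
\end{equation}
under every optimum achieving scheme of total rate $\RQ$. Here $d_i$ is the contraction factor of agent $i$'s gradient step at the optimum. They also bounded the primal and dual exponents separately; see also \cite{NAE18}. We know of no later improvement of \eqref{eq:old} for this model, and of no matching scheme.

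Magn\'usson \emph{et al.} \cite{MELFT18} studied the communication complexity of dual decomposition. Quantizers that preserve linear convergence were designed in \cite{MSL20,MSL22,CLLC21}, and recent quantized PD and allocation methods include \cite{SRCB26,DP26}. These designs give sufficient conditions for particular algorithms. Lin \emph{et al.} \cite{LKH22} found the optimal worst-case contraction factor of quantized gradient descent with one worker, in the limit of large dimension.

The closest ideas come from control. For one feedback loop, the rate needed for a prescribed decay is a sum of positive parts of shifted log-eigenvalues \cite{NE03}; see \cite{Col12} for related entropy bounds. Rate conditions for linear plants with several controllers were derived in \cite{NEC04,NE07,YB07}. We borrow two ideas from these works: information about a mode must be paid for on each hop from sensor to actuator, and controllers can signal through the plant. We also use zooming quantizers \cite{BL00}, the transcript-fixing argument of communication complexity \cite{Yao79}, and Edmonds' greedy argument \cite{Edm70}. The system studied here is nonlinear and time-varying. Moreover, all its dual modes share one eigenvalue, which is why ranks enter the rate conditions.

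\subsection{Contributions}
First, we prove a converse for every set of nodes (Theorem \ref{th:conv}). It is an almost sure statement, and the initial point only needs a density. It implies
\begin{equation}\label{eq:new}
\D\ge\max_{S\subseteq\{1,\dots,M\}}\frac{2}{N+|S|}\Big(\sum_{i\in S}\log d_i-\frac{\RQ}{2}\Big).
\end{equation}
The term $S=\{1,\dots,M\}$ alone is \eqref{eq:old} with the rate halved.

Next, we construct schemes that meet the converse (Theorem \ref{th:ach}), and deduce the optimal joint, primal and dual exponents (Corollary \ref{co:exact}). For example, if the $d_i$ are distinct, then \eqref{eq:new} is exact in the model of \cite{NANE} whenever the constraint matrix has no zero entry, or its graph is a tree, or each constraint has a variable of its own. The primal exponent is then exact on every connected graph. Finally, we bound from both sides the extra rate needed when the designer does not know the optimum (Theorem \ref{th:blind}).

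Section \ref{sec:model} sets up the model, Section \ref{sec:res} states the results, and Section \ref{sec:scheme} describes the scheme. A numerical comparison and conclusions follow. The proofs are in the appendices.

\section{System Model and Problem Formulation}\label{sec:model}
The agents maximize $\sum_{i=1}^MU_i(x^i)$ subject to $Ax=b$, where $A\in\R^{N\times M}$ has columns $A_i$. The agents form a set $V_x$ and the NNs a disjoint set $V_\lambda$. We call these sets the two \emph{sides} and write $V=V_x\cup V_\lambda$. The letter $i$ always denotes an agent and $j$ an NN. The quantized PD algorithm is
\begin{equation}\label{eq:pd}
x^i_{k+1}=x^i_k+\mu_k\Big(U_i'(x^i_k)-\sum_jA_{ji}Q^j_k\Big),\qquad
\lambda^j_{k+1}=\lambda^j_k+\mu_k\Big(\sum_iA_{ji}Q^i_k-b_j\Big),
\end{equation}
where $Q^v_k$ is the value decoded from the broadcasts of node $v$. Put $y_k=(x_k,\lambda_k)$. We assume the following.
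\begin{enumerate}
\item Each $U_i$ is twice continuously differentiable, with $-L\le U_i''\le-m<0$.
\item $0<\mu_k<1/L$ and $\mu_k\to\mu^\star>0$.
\item $\rank A=N<M$.
\item The random vector $y_0$ has a density.
\end{enumerate}
Assumptions 1 and 2 are those used in the proofs of \cite{NANE}. Assumption 4 is weaker than the independence and finite entropy assumed there. Assumption 3 makes the optimal pair $y^\star=(x^\star,\lambda^\star)$ unique. If the rank were smaller, $\lambda_k-\lambda_0$ would stay in a proper subspace, and convergence to a fixed $\lambda^\star$ would have probability zero. We write $\epsilon_k=(\epsilon^x_k,\epsilon^\lambda_k)=y_k-y^\star$. Logarithms are natural, and $\|\cdot\|$ is the maximum norm or its induced matrix norm. The exponents below do not depend on the norm.

\subsection{Quantizer Structure}
At time $k$, node $v$ broadcasts a symbol from a finite alphabet $\mathcal A_{v,k}$ fixed in advance. The decoded value $Q^v_k$ is an arbitrary function of the symbols sent by $v$ up to time $k$. In a \emph{plain} scheme, the symbol of $v$ at time $k$ is a Borel function of $y^v_0,\dots,y^v_k$ and of the earlier symbols of $v$. This is the class studied in \cite{NANE}. In a \emph{listening} scheme, the symbol may also depend on the symbols sent by all nodes before time $k$. Every plain scheme is a listening scheme. As in \cite{NANE}, the rates
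\[
R_v=\lim_{k\to\infty}\frac1k\sum_{t<k}\log|\mathcal A_{v,t}|
\]
are assumed to exist. We put $R_x=\sum_iR_i$, $R_\lambda=\sum_jR_j$ and $\RQ=R_x+R_\lambda$.

\begin{definition}
Following \cite{NANE}, a scheme is \emph{optimum achieving} (OA) if $y_k\to y^\star$ almost surely. Its \emph{distance decay exponent} is $\D=\liminf_k\frac1k\log\mathsf E\|\epsilon_k\|^2$. The exponents $\D_x$ and $\D_\lambda$ are defined likewise from $\epsilon^x_k$ and $\epsilon^\lambda_k$.
\end{definition}

Given target speeds $r_x,r_\lambda\ge0$, let $r_v$ be the speed assigned to the side of $v$.

\begin{definition}\label{def:ach}
Let $r_x,r_\lambda>0$. A vector $(R_v)$ is \emph{achievable} by a class of schemes if, for every $\eta>0$, some scheme in the class has rates at most $R_v+\eta$ and, for some constants $\kappa,\alpha$, satisfies
\begin{equation}\label{eq:ach}
|\epsilon^v_k|\le\kappa(2+\|\epsilon_0\|)^\alpha\e{-(r_v-\eta)k}\quad\text{for all }v,\ k\text{ and }y_0\in\R^V.
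\end{equation}
A total rate is achievable if it is the sum of the entries of an achievable vector.
\end{definition}

\subsection{Communication Graph and Communication Cost}
Agent $i$ and NN $j$ are neighbors when $A_{ji}\ne0$. Define $B\in\R^{V\times V}$ by $B_{ji}=A_{ji}$ and $B_{ij}=-A_{ji}$, with zeros elsewhere. Since $U_i'(x^{i\star})=A_i^\top\lambda^\star$ and $Ax^\star=b$, the iteration \eqref{eq:pd} reads
\begin{equation}\label{eq:err}
\epsilon^v_{k+1}=g^v_k(\epsilon^v_k)+(Bu_k)_v,\qquad u^w_k=\mu_k(Q^w_k-y^{w\star}),
\end{equation}
where $g^i_k(z)=z+\mu_k(U_i'(x^{i\star}+z)-U_i'(x^{i\star}))$ and $g^j_k(z)=z$. Put
\[
d_i=1+\mu^\star U_i''(x^{i\star})\in[0,1),\qquad d_j=1,\qquad h_v=(r_v+\log d_v)^+,
\]
with $\log0=-\infty$, and
\[
H=\sum_{v\in V}h_v=Nr_\lambda+\sum_i(r_x+\log d_i)^+ .
\]
Thus $h_v$ is the part of the target speed that node $v$ does not obtain from its own contraction.

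A \emph{class} is a maximal set $C$ of nodes with the same $d_v$; we write $d_C$ and $h_C$ for the common values. The NNs form one class. A class is \emph{active} if $h_C>0$. It is \emph{linear} if it is $V_\lambda$ or all its members have quadratic utilities. For $W\subseteq V$ let
\[
\nu_C(W)=|C|-\rank B_{C,V\setminus W},
\]
where subscripts select rows and columns. This counts the directions in $\R^C$ that no node outside $W$ acts on. For a linear class put $\tilde\nu_C=\nu_C$. For any other class, let $\tilde\nu_C(W)$ be the number of its members whose neighbors all lie in $W$. The two definitions agree when $|C|=1$. Hence $\tilde\nu=\nu$ if all utilities are quadratic, or if the $d_i$ are distinct.

A \emph{basis} of $C$ is a set $K$ of nodes for which $B_{C,K}$ is square and invertible. It lies on the side opposite to $C$. The basis is \emph{local} if there are ordered partitions $(C_l)$ of $C$ and $(K_l)$ of $K$ such that each $B_{C_l,K_l}$ is square with no zero entry, and $B_{C_l,K_{l'}}=0$ for $l<l'$.

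Every basis is local if $A$ has no zero entry. The same is true if the graph is a tree. In that case $B_{C,K}$ has fewer than $2|C|$ nonzero entries, so some row has exactly one; take that entry as the first block and repeat. Every basis of a one-element class is local. Finally, $V_\lambda$ has a local basis if each constraint contains a variable that appears in no other constraint, such as a single-link flow.

\section{Results and Discussions}\label{sec:res}
\subsection{Universal Lower Bounds}
The first theorem limits the speed of almost every convergent trajectory.

\begin{theorem}\label{th:conv}
Consider a listening scheme and $r_x,r_\lambda\ge0$. Suppose that, for a set of initial points of positive Lebesgue measure, $y_k\to y^\star$ and there are infinitely many $k$ at which $|\epsilon^v_k|\le\e{-r_vk}$ for all $v$. Then
\begin{equation}\label{eq:region}
\sum_{w\in W}(R_w-h_w)\ \ge\ \sum_Ch_C\,\tilde\nu_C(W)\qquad\text{for every }W\subseteq V.
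\end{equation}
In particular, $R_x\ge H$ and $R_\lambda\ge H$.
\end{theorem}
\begin{IEEEproof}See Appendix \ref{app:conv}.\end{IEEEproof}

The nodes of $W$ must describe their own errors. They must also carry the corrections for all directions that only they can reach. Each error is therefore paid for on both sides.

Let $d_\dagger$ be the largest $d_C$ among linear classes of agents whose columns $A_i$ are linearly dependent, and let $d_\dagger=0$ if there is no such class. For $n\in\{0,N\}$ define
\[
\Phi_n(\rho)=2\max\Big\{\log d_\dagger,\ \max_{S\subseteq V_x,\ n+|S|>0}\frac{\sum_{i\in S}\log d_i-\rho}{n+|S|}\Big\}.
\]

\begin{corollary}\label{co:lower}
For every OA listening scheme, with $\rho=\min(R_x,R_\lambda)\le\RQ/2$,
\[
\D\ge\Phi_N(\rho),\qquad \D_x\ge\Phi_0(\rho),\qquad \D_\lambda\ge-2\rho/N .
\]
The same bounds hold almost surely with the expectation removed from the exponents.
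\end{corollary}
\begin{IEEEproof}See Appendix \ref{app:conv}.\end{IEEEproof}

The first bound is strictly larger than \eqref{eq:old} whenever $\RQ>0$. The other two strengthen Theorems 2 and 3 of \cite{NANE}, which state $\D_x\ge\frac2M(\sum_i\log d_i-R_\lambda)$ and $\D_\lambda\ge-2R_x/N$. The term $\log d_\dagger$ comes from an uncontrollable mode, and no increase in rate removes it.

\subsection{The Rate Region and the Optimal Exponents}
From now on the graph is assumed connected; otherwise the problem splits into independent ones.

\begin{theorem}\label{th:ach}
Let $r_x,r_\lambda>0$, and suppose that every active class has a basis.
\begin{enumerate}
\item[(a)] Every vector satisfying \eqref{eq:region} with $\nu$ in place of $\tilde\nu$ is achievable by listening schemes. It is achievable by plain schemes if all bases of active classes are local.
\item[(b)] Some vector with $R_x=R_\lambda=H$ is achievable by listening schemes. This holds for plain schemes if every active class has at least one local basis.
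\item[(c)] With no locality condition, the total rate $2\sum_C|C|^2h_C$ is achievable by plain schemes.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix \ref{app:ach}.\end{IEEEproof}

The hypothesis on bases is the inequality for $W=\emptyset$ in (a). So when $\tilde\nu=\nu$, the inequalities \eqref{eq:region} describe the achievable region exactly. This holds for listening schemes on every graph, and for plain schemes if $A$ has no zero entry or the graph is a tree. Optimizing over the allocation of rates gives the following.

\begin{corollary}\label{co:exact}
Suppose that $y_0$ has finite moments of all orders, and that every class of agents with linearly dependent columns is linear. Let $R>0$. Over all OA listening schemes with $\RQ\le R$,
\[
\inf\D=\Phi_N(R/2),\qquad\inf\D_x=\Phi_0(R/2),\qquad\inf\D_\lambda=-R/N .
\]
The same holds over plain schemes if every class that has a basis has a local one. If the $d_i$ are distinct, the formula for $\D_x$ holds over plain schemes with no locality condition.
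\end{corollary}
\begin{IEEEproof}See Appendix \ref{app:ach}.\end{IEEEproof}

For other sparse matrices we do not determine the least total rate of plain schemes. If the $d_i$ are distinct, Theorems \ref{th:conv} and \ref{th:ach}(c) place it between $2H$ and $2H+2N(N-1)r_\lambda$, a gap that does not grow with $M$.

\subsection{Schemes That Do Not Know the Optimum}
The schemes of Theorem \ref{th:ach} are designed for a given problem and use $y^\star$. The model of \cite{NANE} allows this, so any universal bound must cover them. It is natural to ask how much more rate is needed without this knowledge.

Let $U_i(z)=-a_iz^2/2+c_iz$, where $c$ ranges over a bounded cube and the other data are public. Call a scheme \emph{blind} if its only dependence on $c$ is that the encoder of agent $i$ may use $c_i$. Note that $H$ does not depend on $c$.

\begin{theorem}\label{th:blind}
Let $r_x=r_\lambda=r>0$.
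\begin{enumerate}
\item[(a)] If a blind listening scheme has $\RQ<2H+Mr$, then for almost every $(y_0,c)$ we have $\max(\|\epsilon_k\|,\|\epsilon_{k+1}\|)>\e{-rk}$ for all large $k$.
\item[(b)] If $r\le-\log d_\dagger$, the total rate $2H+(M+N)r$ is achievable by blind listening schemes, with constants in \eqref{eq:ach} independent of $c$. The schemes can be taken plain if $A$ has no zero entry.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix \ref{app:blind}.\end{IEEEproof}

Since $H\ge Nr$, the ratio of the two rates is at most $1+N/(M+2N)<4/3$. It tends to one as $M/N\to\infty$.

\section{An Optimum Achieving Quantization Scheme}\label{sec:scheme}
In the scheme, each node reports its error, and nodes on the other side return a correction. The correction is shaped in time so that it acts on one class only.

Fix $0<\eta<\min(r_x,r_\lambda)$. For each active class $C$, fix some bases $K$ with positive weights $\theta_{C,K}$ summing to one. For a local basis use its partition into blocks $(C_l,K_l)$; for any other basis use the single block $(C,K)$. Let $\beta$ bound the norms of all the matrices $B_{C_l,K_l}^{-1}$, and put $\gamma=3+2\beta\|B\|$. Let $q$ be the number of classes, put $\ell=|V|^2$, and define coefficients $p_{C,n}$ by
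\begin{equation}\label{eq:poly}
\sum_{n=0}^{q-1}p_{C,n}z^{q-1-n}=d_C^{\,\ell+q}\prod_{C'\ne C}\frac{z-d_{C'}}{d_C-d_{C'}} .
\end{equation}
Divide $[-a,a]$ into $J$ equal intervals, and let $[z]_{a,J}$ be the midpoint nearest to $z$. Its absolute value is always at most $a$. It is within $a/J$ of $z$ when $|z|\le a$.

The decoders output $Q^w_t=y^{w\star}+\bar u^w_t/\mu_t$. Unless stated otherwise, $\bar u^w_t=0$ and the alphabets have one element. From a time $k_0$ on, time is divided into frames of length $T$. Each side has a \emph{scale} $s$, initially $\delta$. A frame has three phases.

\emph{Test.} A side \emph{passes} if $|\epsilon^v|\le s$ for all its nodes at the start of the frame. Each node holds one bit per side, initially its own test result for its side and $1$ for the other. For $|V|$ steps it broadcasts the conjunction of its bits with all those received from its neighbors in this phase. Its last symbol then shows which sides passed, so its decoder knows this too.

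\emph{Correction.} The active classes, their bases, and the blocks of each basis are processed in order. Each block takes $\ell+q$ steps. If the side of a class has failed, its steps are filled with dummy symbols. Otherwise the class starts with range $a=s$. For a block $(C_l,K_l)$ starting at time $t$, put $\phi=\e{-\theta_{C,K}h_CT}$ and $J=\lceil1/\phi\rceil$, and proceed as follows.
\begin{enumerate}
\item At time $t$, each $v\in C_l$ broadcasts the index of its report $\hat\epsilon^v=[\epsilon^v_t]_{2a,J}$.
\item At time $t+\ell$, each $w\in K_l$ computes its entry of $z=B_{C_l,K_l}^{-1}\hat\epsilon$ and broadcasts the index of $\hat z^w=[z^w]_{2\beta a,J}$.
\item The decoder of $w$ sets $\bar u^w_{t+\ell+n}=-p_{C,n}\hat z^w$ for $0\le n<q$.
\item The range $a$ is multiplied by $\gamma$. After the last block of the basis, it is also multiplied by $\phi$.
\end{enumerate}

\emph{Rest.} The first two phases take $T_0$ steps, where $T_0$ does not depend on $T$. The remaining steps are idle. At the end of the frame, a side that passed multiplies its scale by $\e{-(r-\eta)T}$, where $r$ is its target speed. After a failure, the primal scale is kept and the dual scale is doubled.

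A node of an active class sends one report for each chosen basis of that class. A node also sends one correction for each chosen basis that contains it. The rate of $v$ is therefore
\begin{equation}\label{eq:load}
h_v+\sum_Ch_C\sum_{K\ni v}\theta_{C,K}+O(1/T).
\end{equation}
The next theorem shows that the scheme converges, even under small perturbations. Put $\bar r=\max(r_x,r_\lambda)$.

\begin{theorem}\label{th:scheme}
For every large enough $T$ there are $k_0\ge2$ and positive $\delta,\bar\xi,\kappa,\alpha$ with the following property. Suppose that the rules above are applied to sequences satisfying
\begin{equation}\label{eq:pert}
\epsilon^v_{t+1}=g^v_t(\epsilon^v_t)+(B\bar u_t)_v+\xi^v_t,\qquad|\xi^v_t|\le\bar\xi\e{-\bar rt}\qquad(t\ge k_0).
\end{equation}
Then $|\epsilon^v_k|\le\kappa(2+\|\epsilon_{k_0}\|)^\alpha\e{-(r_v-\eta)k}$ for all $v$ and all $k\ge k_0$.
\end{theorem}
\begin{IEEEproof}See Appendix \ref{app:scheme}.\end{IEEEproof}

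\section{Numerical Results}
Take $M=10$, $N=5$, a matrix $A$ with no zero entry, and quadratic utilities with $\log d_i=-i/10$. Corollary \ref{co:exact} gives
\[
\inf\D=-\min_{0\le n\le10}\frac{R+n(n+1)/10}{5+n}.
\]
The table evaluates this formula and the bound \eqref{eq:old}. Its last two columns give the values of $-2r$ at which the rates in Theorem \ref{th:blind}(a) and (b) equal $R$.
\begin{center}
\begin{tabular}{ccccc}\toprule
$R$ (nats per step)&Bound \eqref{eq:old}&Exact value&Blind, converse&Blind, achievable\\\midrule
1&$-0.867$&$-0.200$&$-0.100$&$-0.080$\\
5&$-1.400$&$-0.775$&$-0.467$&$-0.385$\\
15&$-2.733$&$-1.708$&$-1.200$&$-1.029$\\
45&$-6.733$&$-3.733$&$-2.800$&$-2.489$\\\bottomrule
\end{tabular}
\end{center}
The ratio of \eqref{eq:old} to the exact value tends to $2$ as $R\to\infty$ and is unbounded as $R\to0$.

\section{Conclusions}
In the quantized PD algorithm, each side of the network must carry the full rate $H$, and the rates of individual nodes obey the rank inequalities \eqref{eq:region}. We have shown that these conditions are also sufficient in the cases listed after Theorem \ref{th:ach}. Three questions are left open: the exact region of plain schemes on general sparse graphs, the effect of equal curvatures among non-quadratic utilities, and the gap $Nr$ in Theorem \ref{th:blind}.

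\appendices
\section{Proofs of Theorem \ref{th:conv} and Corollary \ref{co:lower}}\label{app:conv}
We bound the volume of the initial points that one string of symbols can bring close to the optimum. The first step is a scalar estimate.

\begin{lemma}\label{le:back}
For every $\eta>0$ there are $\delta>0$, $n_0$ and constants $\kappa_n$ such that the following holds for all $v$ and $k\ge n\ge n_0$. Let $z_t$ and $z_t'$ solve $z_{t+1}=g^v_t(z_t)+f_t$ for $t<k$, with the same inputs $f_t$. Suppose that both are bounded in absolute value by $n$ at $t=0$, by $\delta$ for $n\le t\le k$, and by $\e{-r_vk}$ at $t=k$. Then
\[
|z_0-z_0'|\le\Delta_v:=\kappa_n\e{-(h_v-\eta)k}.
\]
If all utilities are quadratic, the condition involving $\delta$ can be dropped.
\end{lemma}
\begin{IEEEproof}
If $h_v=0$, it suffices that $\kappa_n\ge2n$. If $h_v>0$, then $d_v>0$. By continuity, choose $\delta$ and $n_0$ so that $(g^v_t)'\ge d_v\e{-\eta}$ on $[-\delta,\delta]$ for all such $v$ and all $t\ge n_0$. In the quadratic case this holds on all of $\R$. At every time, $(g^v_t)'\ge1-\mu_tL>0$ on $\R$. The mean value theorem gives
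\[
2\e{-r_vk}\ge|z_k-z_k'|\ge(d_v\e{-\eta})^k\prod_{t<n}(1-\mu_tL)\,|z_0-z_0'| ,
\]
which is the claim.
\end{IEEEproof}

\emph{Proof of Theorem \ref{th:conv}.} The number $\tilde\nu_C(W)$ depends only on the part of $W$ on the side opposite to $C$. So if \eqref{eq:region} fails, there are a side $\Sigma$, with opposite side $\Sigma'$, and a possibly empty set $W\subseteq\Sigma$ such that
\[
R(W):=\sum_{w\in W}R_w<\Gamma:=\sum_{w\in W}h_w+\sum_{C\subseteq\Sigma'}h_C\tilde\nu_C(W).
\]
Choose $\eta>0$ with $R(W)+|V|\eta<\Gamma$, and take $\delta,n_0$ from Lemma \ref{le:back}. For $k\ge n\ge n_0$, let $E_{n,k}$ be the set of $\epsilon_0$ such that $\|\epsilon_0\|\le n$, $\|\epsilon_t\|\le\delta$ for $n\le t\le k$, and $|\epsilon^v_k|\le\e{-r_vk}$ for all $v$. Every initial error covered by the hypothesis of the theorem lies in $\limsup_kE_{n,k}$ for some $n$. By the Borel--Cantelli lemma, we obtain a contradiction if $\sum_k\mathrm{vol}(E_{n,k})<\infty$ for each $n$.

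Fix $n$. Fix also a string $\sigma$ of the symbols sent by the nodes of $W$ before time $k$, and let $E(\sigma)$ be the part of $E_{n,k}$ that produces it. The string determines $u^w_t$ for $w\in W$ and $t<k$. The constants below depend on neither $k$ nor $\sigma$.

\emph{Coordinates in $\Sigma'$.} Let $C\subseteq\Sigma'$ be a class. If it is linear, choose $\tilde\nu_C(W)$ independent vectors $\psi\in\R^C$ with $\sum_v|\psi_v|=1$ and $\psi^\top B_{C,V\setminus W}=0$. Otherwise choose the coordinate vectors of the members whose neighbors all lie in $W$. In a linear class, all members share the same linear map $g^v_t$. So in both cases $\psi^\top\epsilon^C_t$ obeys the scalar recursion of a member $v$ of $C$, with inputs determined by $\sigma$. On $E(\sigma)$ it satisfies the bounds in Lemma \ref{le:back}. Hence $\psi^\top\epsilon_0^C$ lies in an interval of length $\Delta_v$ that depends only on $\sigma$. Since $\|\epsilon_0\|\le n$, the projection of $E(\sigma)$ onto the coordinates outside $W$ lies in a set of volume
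\[
O\Big(\prod_{C\subseteq\Sigma'}\e{-(h_C-\eta)\tilde\nu_C(W)k}\Big).
\]

\emph{Coordinates in $W$.} Take two points of $E(\sigma)$ that agree outside $W$. We claim that they produce the same symbols at all nodes before time $k$. Suppose that this holds before time $t<k$. A node outside $W$ then has the same initial state and the same past inputs in both runs. Its states up to time $t$ agree, and it has heard the same symbols, so it sends the same symbol at time $t$. A node in $W$ sends the symbol prescribed by $\sigma$. This proves the claim by induction. In particular, each $w\in W$ receives the same inputs in both runs. By Lemma \ref{le:back}, every section of $E(\sigma)$ in the coordinates of $W$ has volume at most $\prod_{w\in W}\Delta_w$.

Fubini's theorem now gives $\mathrm{vol}(E(\sigma))=O(\e{-(\Gamma-|V|\eta)k})$. There are $\e{(R(W)+o(1))k}$ strings, so $\mathrm{vol}(E_{n,k})$ decays exponentially in $k$. This proves \eqref{eq:region}. If $W$ is a whole side, then $\tilde\nu_C(W)=|C|$ for every class on the other side. Hence $R_x\ge H$ and $R_\lambda\ge H$. \hfill$\blacksquare$

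\emph{Proof of Corollary \ref{co:lower}.} We use the identity
\begin{equation}\label{eq:H}
H=Nr_\lambda+\max_{S\subseteq V_x}\sum_{i\in S}(r_x+\log d_i).
\end{equation}
Let $r_x=r_\lambda=r>-\Phi_N(\rho)/2$. Either $r+\log d_\dagger>0$, and \eqref{eq:region} fails for $W=\emptyset$, or $H>\rho$ by \eqref{eq:H}. The scheme is OA and $y_0$ has a density. So by Theorem \ref{th:conv}, almost surely $\|\epsilon_k\|>\e{-rk}$ for all large $k$. The probability of this inequality thus tends to one, and $\mathsf E\|\epsilon_k\|^2\ge\frac12\e{-2rk}$ for large $k$. Now let $r$ decrease to $-\Phi_N(\rho)/2$ along a sequence. For $\D_x$ use $(r_x,r_\lambda)=(r,0)$, and for $\D_\lambda$ use $(0,r)$. The requirement on the side with speed zero holds for all large $k$, by convergence. \hfill$\blacksquare$

\section{Proofs of Theorem \ref{th:ach} and Corollary \ref{co:exact}}\label{app:ach}
Two lemmas connect Theorem \ref{th:scheme} with Theorem \ref{th:ach}. The first supplies the weights by the greedy argument of \cite{Edm70}.

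\begin{lemma}\label{le:weights}
Under the hypotheses of Theorem \ref{th:ach}(a), there are weights with $\sum_Ch_C\sum_{K\ni v}\theta_{C,K}\le R_v-h_v$ for all $v$.
\end{lemma}
\begin{IEEEproof}
Suppose not. Then $(R_v-h_v)_v$ lies outside the closed convex set $\sum_Ch_C\,\mathrm{conv}\{\mathbf 1_K:K\text{ a basis of }C\}+\R_+^V$, where the sum is over active classes. Separation gives $\omega\in\R^V_+$ with
\[
\sum_v\omega_v(R_v-h_v)<\sum_Ch_C\min_K\sum_{w\in K}\omega_w .
\]
Let $W_\tau=\{v:\omega_v>\tau\}$. Build a basis $K_C$ by scanning the columns of $B_{C,V}$ in order of increasing $\omega$, keeping each column that is independent of those already kept. Then $|K_C\setminus W_\tau|=\rank B_{C,V\setminus W_\tau}$, so $|K_C\cap W_\tau|=\nu_C(W_\tau)$. Integrating the assumed inequality for $W_\tau$ over $\tau\ge0$ gives $\sum_v\omega_v(R_v-h_v)\ge\sum_Ch_C\sum_{w\in K_C}\omega_w$, a contradiction.
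\end{IEEEproof}

The second lemma lets a node read its neighbors' symbols from its own state. It relies on the states being exact real numbers, as they are in the model.

\begin{lemma}\label{le:signal}
Suppose that each encoder uses only its own states and the past symbols of itself and its neighbors. Given any positive numbers $\zeta_t$, the decoder values at time $t$ can be changed by at most $\zeta_t$ so that the same encoding rules form a plain scheme.
\end{lemma}
\begin{IEEEproof}
At time $t$, the decoder of $w$ is a finite table indexed by the strings of $w$. Consider two different tuples of strings of the neighbors of $v$. They give the same value of $\sum_wB_{vw}Q^w_t$ only if the table entries satisfy a nontrivial linear equation. An arbitrarily small change of the entries avoids all these finitely many hyperplanes, for all $v$ at once. By \eqref{eq:pd}, node $v$ can compute $\sum_wB_{vw}Q^w_t$ from $y^v_t$ and $y^v_{t+1}$. At time $t+1$ it therefore knows all symbols of its neighbors up to time $t$.
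\end{IEEEproof}

\emph{Proof of Theorem \ref{th:ach}.} For (a), take the weights of Lemma \ref{le:weights}. For (b), give weight one to a single basis of each active class, local if possible. In that case the rates \eqref{eq:load} sum to $H+O(1/T)$ on each side. The scheme of Section \ref{sec:scheme} is a listening scheme that satisfies \eqref{eq:pert} with $\xi=0$. Also $\|\epsilon_t\|\le\|\epsilon_0\|$ for $t\le k_0$. So Theorem \ref{th:scheme} with large $T$ gives achievability.

If the chosen bases are local, each $w\in K_l$ is a neighbor of every $v\in C_l$, and Lemma \ref{le:signal} applies. Choose the $\zeta_t$ so small that \eqref{eq:pert} holds and $\|\epsilon_t\|\le\|\epsilon_0\|+1$ for $t\le k_0$. This gives the plain schemes in (a) and (b).

For (c), choose one basis $K$ for each active class, and treat it as a single block. The matrix $B_{C,K}$ is block diagonal along the connected components of the subgraph on $C\cup K$, and so is its inverse. Each $w\in K$ thus needs only the reports from its own component. Forward each report along a spanning tree of its component, rooted at the sender. Leaves need not transmit, so each report is broadcast at most $2|C|-1$ times in all. The forwarding fits between times $t$ and $t+\ell$ and does not change $\bar u$. Including the $|C|$ corrections, the class costs a total rate of at most $2|C|^2h_C+O(1/T)$. Apply Lemma \ref{le:signal} as before. \hfill$\blacksquare$

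Conversely, an achievable vector satisfies \eqref{eq:region}. To see this, apply Theorem \ref{th:conv} with speeds $r_v-2\eta$ and let $\eta\to0$.

\emph{Proof of Corollary \ref{co:exact}.} The lower bounds follow from Corollary \ref{co:lower}. Let $0<r<-\Phi_N(R/2)/2$ and $r_x=r_\lambda=r$. Then $2H<R$ by \eqref{eq:H}. Every active class of agents has $d_C>d_\dagger$, so it has independent columns and hence a basis. The class $V_\lambda$ has a basis by Assumption 3. For small $\eta$, Theorem \ref{th:ach}(b) gives an OA scheme with $\RQ\le R$. By \eqref{eq:ach} and the moment assumption, $\D\le-2(r-\eta)$. This proves the first formula.

For $\D_x$, take $0<r_x<-\Phi_0(R/2)/2$ and $r_\lambda$ small. For $\D_\lambda$, take $0<r_\lambda<R/(2N)$ and $r_x$ so small that no class of agents is active. For the last assertion, use Theorem \ref{th:ach}(c), whose total rate is $2\sum_ih_i+2N^2r_\lambda$, with $r_\lambda$ small. \hfill$\blacksquare$

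\section{Proof of Theorem \ref{th:blind}}\label{app:blind}
Let $G=\mathrm{diag}(1/a_i)$. Then
\[
\lambda^\star(c)=(AGA^\top)^{-1}(AGc-b),\qquad x^{i\star}=(c_i-A_i^\top\lambda^\star)/a_i .
\]
The affine map $\lambda^\star(\cdot)$ is onto $\R^N$. Its derivative in each $c_i$ is nonzero, because a connected graph has $A_i\ne0$.

\emph{Part (a).} We have $2H+Mr=\sum_i(r+h_i)+(2Nr+\sum_ih_i)$. So either $R_i<r+h_i$ for some agent $i$, or $R_\lambda<2Nr+\sum_ih_i$. Restrict $(y_0,c)$ to a bounded box. Let $F_k$ be the part of the box on which $\|\epsilon_k\|$ and $\|\epsilon_{k+1}\|$ are both at most $\e{-rk}$. It suffices to show $\sum_k\mathrm{vol}(F_k)<\infty$. We use Lemma \ref{le:back} with a small $\eta$, and with $n$ large enough to bound $\|\epsilon_0\|$ on the box.

In the first case, fix the symbols of agent $i$ up to time $k$ and all coordinates other than $(x^i_0,c_i)$. The scheme is blind, so the induction in Appendix \ref{app:conv} determines all symbols up to time $k$, and hence $\lambda_k$. The inequality $\|\lambda_k-\lambda^\star(c)\|\le\e{-rk}$ confines $c_i$ to an interval of length $O(\e{-rk})$. For each such $c_i$, Lemma \ref{le:back} confines $x^i_0$ to an interval of length $\Delta_i$. Summing over strings gives $\mathrm{vol}(F_k)\le\e{(R_i-r-h_i+\eta+o(1))k}$.

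In the second case, fix the symbols of all NNs up to time $k$. This fixes the vector $Q^\lambda_k=(Q^j_k)_j$. On $F_k$, the primal rows of \eqref{eq:err} give $\|A^\top(Q^\lambda_k-\lambda^\star(c))\|=O(\e{-rk})$. Since $A^\top$ is injective and $\lambda^\star(\cdot)$ is onto, $c$ lies in a set of volume $O(\e{-Nrk})$. Given $c$, Lemma \ref{le:back} confines $x_0$ to a box of volume $\prod_i\Delta_i$. Given $(c,x_0)$, the agents' symbols are determined, so $\lambda_0$ lies in a box of volume $\prod_j\Delta_j$. Hence $\mathrm{vol}(F_k)\le\e{(R_\lambda-2Nr-\sum_ih_i+|V|\eta+o(1))k}$. In both cases the sum converges for small $\eta$.

\emph{Part (b).} Since $r\le-\log d_\dagger$, every active class has a basis. Use the scheme of Section \ref{sec:scheme} with one basis per class and $T>T_0+2$, and take $k_0,\delta,\bar\xi$ from Theorem \ref{th:scheme}. These choices do not depend on $c$, because the maps $g^v_t$ do not. We replace $y^\star$ by a running estimate.

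Number the frames $n=0,1,\dots$, and let $\sigma_n=\sigma_0\e{-rnT}$ with $\sigma_0>0$ small. Before frame $n$, agent $i$ announces an interval of length at most $\sigma_n$ that contains $c_i$. Let $\hat c_n$ be the vector of midpoints. NN $j$ then announces the multiple $\hat\lambda^j_n$ of $\sigma_n$ nearest to $\lambda^{j\star}(\hat c_n)$. Thus $\|\hat\lambda_n-\lambda^\star\|=O(\sigma_n)$, with a constant independent of $T$ and $\sigma_0$.

For $n=0$, the announcements are made at times $0$ and $1$, with finite alphabets. For $n\ge1$, they are made in the last two steps of frame $n-1$. Given the previous announcement, each then has $O(\e{rT})$ possible values. They add $r+O(1/T)$ to the rate of every node, so the total rate is $2H+(M+N)r+O(1/T)$.

Fix $\bar x$ with $A\bar x=b$. Before time $k_0$, all decoders output zero. In frame $n$ they output
\[
Q^i_t=\bar x^i+\bar u^i_t/\mu_t,\qquad Q^j_t=\hat\lambda^j_n+\bar u^j_t/\mu_t .
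\]
For $t$ in frame $n$, let $\hat y_t$ have entries $(c_i-A_i^\top\hat\lambda_n)/a_i$ and $\hat\lambda^j_n$. Each node knows its own entry, and it applies the rules of Section \ref{sec:scheme} to $y_t-\hat y_t$ in place of $\epsilon_t$. The resulting scheme is blind.

Substitution into \eqref{eq:pd} shows that $y_t-\hat y_t$ satisfies the recursion in \eqref{eq:pert} with $\xi_t=\hat y_t-\hat y_{t+1}$. This term is $O(\sigma_n)$ at the last step of frame $n$ and zero at its other steps. For small $\sigma_0$ it is therefore at most $\frac12\bar\xi\e{-rt}$, and Theorem \ref{th:scheme} applies. Moreover $\|\hat y_t-y^\star\|=O(\e{-rt})$, and $\|\epsilon_t\|\le\|\epsilon_0\|+O(1)$ for $t\le k_0$, uniformly in $c$. This gives \eqref{eq:ach}.

If $A$ has no zero entry, each node uses only its own symbols and those of its neighbors. Apply Lemma \ref{le:signal}, using the remaining half of the allowance in \eqref{eq:pert}. The changed tables do not depend on $c$, and agent $i$ needs only $c_i$ to read its input. The scheme is then plain and still blind. \hfill$\blacksquare$

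\section{Proof of Theorem \ref{th:scheme}}\label{app:scheme}
We first show that a side which passes once passes in every later frame. We then bound the time of its first pass. Fix a side, with target speed $r$, and a frame starting at $t_0$ in which it passes with scale $s$. Below, $v$ ranges over this side. Corrections intended for the other side do not affect $v$, because $B$ has no nonzero entry within a side.

\emph{Step 1: choice of parameters.} Let $\kappa_1=\gamma^P$, where $P$ is the number of blocks in a frame. All ranges used for this side are at most $\kappa_1s$. Since $|\hat z^w|\le2\beta a$ always, $|(B\bar u_t)_v|$ is at most a constant times $s$ in the first $T_0$ steps. It is zero afterwards. Put $\bar\xi=\frac12\delta\e{-\bar rT}(1-\e{-\bar r})$. The scale satisfies $s\ge\delta\e{-\bar rt_0}$, so
\begin{equation}\label{eq:xi}
\sum_{t\ge t_0}|\xi^v_t|\le\tfrac12s\e{-\bar rT}.
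\end{equation}
As $|g^v_t(z)|\le|z|$, we get $|\epsilon^v_t|\le\kappa_2s$ throughout the frame, where $\kappa_2$ is independent of $T$, $\delta$ and $k_0$.

Let $T>T_0$ be any integer with $\kappa_1\e{\bar rT_0}+1\le\e{\eta T}$. By Assumptions 1 and 2, we can then choose $\delta\le1$ and $k_0\ge2$ such that, for all agents,
\[
|g^i_t(z)-d_iz|\le\frac{\e{-\bar rT}}{2\kappa_2T}|z|\qquad(|z|\le\kappa_2\delta,\ t\ge k_0).
\]
Define $\bar\epsilon^v_{t_0}=\epsilon^v_{t_0}$ and $\bar\epsilon^v_{t+1}=d_v\bar\epsilon^v_t+(B\bar u_t)_v$, with the values $\bar u_t$ that the scheme actually produces. The primal scale never exceeds $\delta$, the dual maps are the identity, and $0\le d_v\le1$. Together with \eqref{eq:xi}, this gives
\begin{equation}\label{eq:lin}
|\epsilon^v_t-\bar\epsilon^v_t|\le s\e{-\bar rT}\qquad(t_0\le t\le t_0+T).
\end{equation}

\emph{Step 2: one block.} Consider a block $(C_l,K_l)$ of a class $C$ on this side, starting at time $t$ with range $a$. By \eqref{eq:poly},
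\begin{equation}\label{eq:block}
\bar\epsilon^v_{t+\ell+q}=d_v^{\,\ell+q}\big(\bar\epsilon^v_t-\mathbf 1_{\{v\in C\}}B_{v,K_l}\hat z\big).
\end{equation}
So the block does not increase $|\bar\epsilon^v|$ in other classes. Nor does it increase it in earlier blocks of the same basis, where $B_{v,K_l}=0$.

Suppose that $|\bar\epsilon^v_t|\le a$ on $C_l$ and on all later blocks of this basis. The weights sum to one, so $a\phi\ge s\e{-h_CT}\ge s\e{-\bar rT}$. By \eqref{eq:lin}, on $C_l$ we have $|\epsilon^v_t-\bar\epsilon^v_t|\le a\phi$ and $|\epsilon^v_t|\le2a$. Hence $|\hat\epsilon^v-\bar\epsilon^v_t|\le3a\phi$. Also $\|z\|\le2\beta a$, so $\|\hat z-z\|\le2\beta a\phi$. Since $B_{C_l,K_l}z=\hat\epsilon$, equation \eqref{eq:block} gives
\[
|\bar\epsilon^v_{t+\ell+q}|\le(3+2\beta\|B\|)a\phi=\gamma a\phi\qquad(v\in C_l).
\]
On later blocks it gives the bound $a+2\beta\|B\|a\le\gamma a$, which is the hypothesis for the next block.

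\emph{Step 3: one frame.} When the processing of $C$ begins, $|\bar\epsilon^v|\le s$ on $C$. By Step 2 and induction, $|\bar\epsilon^v|$ is at most the current range on all of $C$ after each basis. At time $t_0+T_0$ we therefore have $|\bar\epsilon^v|\le\kappa_1s\e{-h_vT}$. This also holds in inactive classes, where $h_v=0$. Since $d_v\le\e{h_v-r}$, the idle steps and \eqref{eq:lin} give
\[
|\epsilon^v_{t_0+T}|\le\kappa_1s\,\e{(h_v-r)(T-T_0)-h_vT}+s\e{-\bar rT}\le(\kappa_1\e{rT_0}+1)s\e{-rT}\le s\e{-(r-\eta)T}.
\]
The right side is the new scale, so the side passes again.

\emph{Step 4: the first pass.} Let $Y=\|\epsilon_{k_0}\|$. Until its side passes, node $v$ has $(B\bar u_t)_v=0$, and its perturbations sum to at most $\delta/2$. For an agent, $|\epsilon^i_t|\le\varrho^{t-k_0}Y+\delta/2$ with $\varrho=1-m\inf_k\mu_k<1$, while the scale stays at $\delta$. For an NN, $|\epsilon^j_t|\le Y+\delta/2$, while the scale doubles in each frame. Each side therefore first passes at a time $\tau\le\kappa_3\log(2+Y)$, with scale at most $2Y+\delta$. Steps 1 and 3 give
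\[
|\epsilon^v_k|\le\kappa_4(2+Y)\e{-(r-\eta)(k-\tau)}
\]
for $k\ge\tau$, and the bounds just stated give the same for $k_0\le k<\tau$. The constants $\kappa_3$ and $\kappa_4$ do not depend on $Y$ or on the perturbations. Substituting the bound on $\tau$ proves the theorem with $\alpha=1+\bar r\kappa_3$. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{KMT98} F.~P. Kelly, A.~Maulloo and D.~Tan, ``Rate control for communication networks: shadow prices, proportional fairness and stability,'' \emph{J. Oper. Res. Soc.}, vol.~49, 1998.
\bibitem{NANE} E.~Nekouei, T.~Alpcan, G.~N. Nair and R.~J. Evans, ``Convergence analysis of quantized primal-dual algorithms in network utility maximization problems,'' \emph{IEEE Trans. Control Netw. Syst.}, 2018; arXiv:1604.00723.
\bibitem{NAE18} E.~Nekouei, T.~Alpcan and R.~J. Evans, ``Impact of quantized inter-agent communications on game-theoretic and distributed optimization algorithms,'' in \emph{Uncertainty in Complex Networked Systems}, Springer, 2018.
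\bibitem{MELFT18} S.~Magn\'usson, C.~Enyioha, N.~Li, C.~Fischione and V.~Tarokh, ``Communication complexity of dual decomposition methods for distributed resource allocation optimization,'' \emph{IEEE J. Sel. Topics Signal Process.}, 2018.
\bibitem{MSL20} S.~Magn\'usson, H.~Shokri-Ghadikolaei and N.~Li, ``On maintaining linear convergence of distributed learning and optimization under limited communication,'' arXiv:1902.11163.
\bibitem{MSL22} N.~Michelusi, G.~Scutari and C.-S. Lee, ``Finite-bit quantization for distributed algorithms with linear convergence,'' arXiv:2107.11304.
\bibitem{CLLC21} Z.~Chen, S.~Liang, L.~Li and S.~Cheng, ``Quantized primal-dual algorithms for network optimization with linear convergence,'' arXiv:2111.08180.
\bibitem{SRCB26} S.~Sarkar, A.~Raghuvanshi, K.~Chakrabarti and M.~Baranwal, ``Quantized stochastic primal-dual methods for distributed optimization under relaxed global geometry,'' arXiv:2606.11339.
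\bibitem{DP26} M.~Doostmohammadian and S.~Pequito, ``Low-bit distributed constrained optimization with application to optimal scheduling and allocation,'' arXiv:2610.24431.
\bibitem{LKH22} C.-Y. Lin, V.~Kostina and B.~Hassibi, ``Differentially quantized gradient methods,'' arXiv:2002.02508.
\bibitem{NE03} G.~N. Nair and R.~J. Evans, ``Exponential stabilisability of finite-dimensional linear systems with limited data rates,'' \emph{Automatica}, vol.~39, 2003.
\bibitem{Col12} F.~Colonius, ``Minimal bit rates and entropy for exponential stabilization,'' \emph{SIAM J. Control Optim.}, vol.~50, 2012.
\bibitem{NEC04} G.~N. Nair, R.~J. Evans and P.~E. Caines, ``Stabilising decentralised linear systems under data rate constraints,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2004.
\bibitem{NE07} G.~N. Nair and R.~J. Evans, ``Cooperative networked stabilisability of linear systems with measurement noise,'' in \emph{Proc. Mediterranean Conf. Control and Automation}, 2007.
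\bibitem{YB07} S.~Y\"uksel and T.~Ba\c{s}ar, ``Optimal signaling policies for decentralized multicontroller stabilizability over communication channels,'' \emph{IEEE Trans. Autom. Control}, vol.~52, 2007.
\bibitem{BL00} R.~W. Brockett and D.~Liberzon, ``Quantized feedback stabilization of linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~45, 2000.
\bibitem{Yao79} A.~C.-C. Yao, ``Some complexity questions related to distributive computing,'' in \emph{Proc. ACM Symp. Theory of Computing}, 1979.
\bibitem{Edm70} J.~Edmonds, ``Submodular functions, matroids, and certain polyhedra,'' in \emph{Combinatorial Structures and Their Applications}, Gordon and Breach, 1970.
\end{thebibliography}
\end{document}
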